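# Distribution-Free Learning of Smoothed ReLU Networks: One Precise Output Suffices at Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one-hidden-layer ReLU networks with a single linear output become learnable in polynomial time, under every distribution on finite-precision inputs, once their weights are randomly perturbed. The width and the signs of the weights are unrestricted, the perturbation may be exponentially small, and the distribution may depend on the perturbed network. The algorithm is improper and reads each label to polynomially many bits. It uses lattice reduction to turn each scalar label into a vector from which every hidden neuron is linearly decodable. It then predicts from these vectors by semidefinite programming, without identifying the neurons. The result extends to smoothed residual networks of any constant depth, whereas smoothed networks with two hidden layers and no skip connections are as hard to learn as DNF formulas. Finally, high precision is shown to be essential: tolerating label errors of $2^{-d^{1-\nu}}$ in dimension $d$, for any fixed $\nu\in(0,1)$, would yield a polynomial-time learner for decision trees.

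## 1. Introduction

A single rectified linear unit (ReLU) can be learned in polynomial time under any bounded input distribution (Kalai and Sastry, 2009; Kakade et al., 2011). For networks with a superconstant number of hidden neurons, the same task is cryptographically hard (Daniely and Vardi, 2021). The hard networks have carefully coordinated weights, so it is natural to ask whether the hardness survives a small random perturbation, as in smoothed analysis (Spielman and Teng, 2004).

Two cases are understood. For Gaussian inputs, smoothed one-hidden-layer networks are learnable in polynomial time (Awasthi et al., 2021). For general inputs, they remain hard if a ReLU is applied to the output (Daniely et al., 2023). That lower bound uses the output ReLU to erase the effect of the perturbation, which leaves open the most standard case: *is a smoothed one-hidden-layer ReLU network with a linear output learnable in polynomial time under an arbitrary input distribution?*

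We answer this question affirmatively for finite-precision inputs and noiseless labels. The label of such a network is an integer combination of generic real numbers, with coefficients that record which neurons are active. Integer relations among labels therefore reveal linear relations among hidden activations. In effect, one precise output behaves like many outputs that share the same neurons. We show that this information suffices for prediction, even when the inputs are too degenerate to determine the network.

### 1.1 Organization and Main Contributions

Section 2 states the main result (Theorem 3). It is a polynomial mistake bound against adversarial inputs, and it implies distribution-free PAC learning. The running time is polynomial in the dimension and the width. It is polylogarithmic in the magnitudes of the inputs and weights, the inverse perturbation size, and the inverse accuracy.

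Sections 3 and 4 develop the two parts of the algorithm. The first converts scalar labels into vector-valued labels. The second predicts all neurons of a feed-forward ReLU network whose activations are unknown linear functions of a vector-valued label.

Section 5 combines the two parts and extends the result to deep networks. It covers smoothed residual networks of constant depth. It also covers networks of any depth with integer hidden weights and a smoothed readout from all neurons.

Section 6 shows that the label precision and the skip connections cannot be dropped, assuming that decision trees and DNF formulas are hard to learn.

## 2. Smoothed Networks and the Main Theorem

Write $\sigma(t)=\max\{0,t\}$ and $\bar x=(1,x)$. Unmarked vector norms are Euclidean. For an integer $B\ge2$, the input space is
$$\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le B\}.$$
It contains the Boolean cube, and fixed-point inputs with polynomially many bits reduce to it by rescaling. A shallow network of width $K$ is a function
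$$f(x)=v_0+\sum_{k=1}^K v_k\,\sigma(w_k^T\bar x),\qquad v_k\in\mathbb R,\ w_k\in\mathbb R^{d+1}.\tag{1}$$

**Definition 1.** A random network is *$\rho$-smoothed* if its scalar parameters are independent and have densities bounded by $1/\rho$.

For example, one may take any network and add independent Gaussian noise of standard deviation $\rho$ to each parameter.

Learning proceeds in rounds. The learner receives $x_t\in\mathcal X$ and makes a prediction that depends only on $x_t$ and its current state. It then receives a *$P$-bit label*, meaning an integer multiple of $2^{-P}$ within $2^{-P}$ of $f(x_t)$. The inputs and the rounding may be chosen by an adversary who knows $f$.

**Definition 2.** An algorithm *learns $f$ to accuracy $\varepsilon$ with $M$ updates* if, on every such sequence, its state changes in at most $M$ rounds and its prediction is within $\varepsilon$ of $f(x_t)$ in all other rounds.

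Throughout, size and accuracy parameters are rational and known to the learner.

**Theorem 3.** *Let $\varepsilon,\delta,\rho\in(0,1)$ and $n=K(d+1)+1$. There are*
$$P=O\Big(n^2\log(nB)+\log\frac1{\varepsilon\delta\rho}\Big),\qquad M=O\Big(n^2\Big(n\log(nB)+\log\frac1\varepsilon\Big)^2\Big),$$
*and a deterministic algorithm that uses $P$-bit labels and time $\mathrm{poly}(n,P)$ per round, with the following property. Let $f$ be a $\rho$-smoothed network of the form (1). With probability at least $1-\delta$ over its parameters, if they all lie in $[-B,B]$, then the algorithm learns $f$ to accuracy $\varepsilon$ with $M$ updates.*

The proof is given in Section 5. The usual conversion from mistake bounds (Angluin, 1988; Littlestone, 1988) gives a PAC guarantee.

**Corollary 4.** *Let $f$ be a network that the algorithm learns as in Theorem 3, and let $\beta,\delta'\in(0,1)$. For every distribution on $\mathcal X$, one can use $O(\beta^{-1}M\log(2M/\delta'))$ independent examples and polynomial time to find an efficiently computable $\hat f$ such that, with probability at least $1-\delta'$,*
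$$\Pr_x\big(|\hat f(x)-f(x)|>\varepsilon\big)\le\beta.$$

**Proof.** Run the algorithm until its state survives $\lceil\beta^{-1}\ln((M+1)/\delta')\rceil$ consecutive examples, and return the predictor of that state. At most $M+1$ states occur. A state whose error probability exceeds $\beta$ survives with probability at most $\delta'/(M+1)$. ∎

## 3. From Scalar Labels to Vector-Valued Labels

Let $\chi_k(x)=\mathbf 1\{w_k^T\bar x>0\}$. The network (1) can be written as $f(x)=\theta^T\phi(x)$, where
$$\phi(x)=\big(1,\ \chi_1(x)\bar x,\ \dots,\ \chi_K(x)\bar x\big),\qquad \theta=(v_0,\ v_1w_1,\ \dots,\ v_Kw_K).\tag{2}$$
Both vectors are unknown. However, $\phi(x)$ has integer entries, and every neuron is a linear function of $\phi(x)$.

More generally, let $f=\theta^T\phi$ for a map $\phi:\mathcal X\to\mathbb Z^n$ with $\|\phi(x)\|_\infty\le F$, where $F\ge2$ is an integer. Set
$$H=(nF)^n,\qquad T=2^{n+1}(n+1)H,\qquad A=(n+2)FT.\tag{3}$$
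Call $\theta$ *$\gamma$-separated* if $|\theta^Tk|\ge\gamma$ for every nonzero $k\in\mathbb Z^n$ with $\|k\|_\infty\le A$. Since this condition covers all such $k$ at once, it does not matter that $\phi$ depends on the weights.

**Lemma 5.** *Suppose that the entries of $\theta$ are linearly independent multilinear polynomials in the parameters of a $\rho$-smoothed network, with integer coefficients and degree at most $\kappa$, where $\kappa\ge1$. With probability at least $1-\delta$, the vector $\theta$ is $t^\kappa$-separated, where*
$$t=\frac{\delta\rho}{2\kappa(2A+1)^n}.$$

**Proof.** We show by induction on $j$ that a nonzero multilinear integer polynomial $p$ of degree at most $j$ satisfies $\Pr(|p|<t^j)\le2jt/\rho$. If $p$ is constant, then $|p|\ge1\ge t^j$. Otherwise write $p=\xi p_1+p_0$, where $\xi$ is a parameter absent from $p_0$ and $p_1$, and $p_1\neq0$ has degree at most $j-1$.

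The event $|p_1|<t^{j-1}$ has probability at most $2(j-1)t/\rho$. Outside this event, and given the other parameters, $|p|<t^j$ confines $\xi$ to an open interval of length at most $2t$. This completes the induction. The lemma follows by a union bound over the polynomials $\theta^Tk$. ∎

The proof uses only the probabilities of intervals of length $2t$. It therefore also applies to perturbations that are uniform on a grid with spacing $t$ and at least $\rho/t$ points. Polynomially many random bits per weight thus suffice.

The next lemma adapts the first step of the attack of Nguyen and Stern (1999) on the hidden subset sum problem. We use the LLL algorithm (Lenstra et al., 1982). Given a basis of an integer lattice of rank $r+1$, it finds in polynomial time a nonzero lattice vector at most $2^{r/2}$ times as long as the shortest one.

**Lemma 6.** *Let $\theta$ be $\gamma$-separated and $2^{-P}<\gamma/A$. Suppose that $\phi(x^1),\dots,\phi(x^r)$ are linearly independent. From the $P$-bit labels of $x^1,\dots,x^{r+1}$, one can decide in polynomial time whether*
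$$\phi(x^{r+1})=\sum_{j\le r}\alpha_j\phi(x^j)$$
*for some $\alpha\in\mathbb R^r$, and if so compute $\alpha$ exactly. Each $\alpha_j$ is a ratio of integers of magnitude at most $H$.*

**Proof.** Let $\tilde f\in\mathbb R^{r+1}$ be the vector of labels. Apply LLL to the integer lattice
$$\{(m,\ 2^Pm^T\tilde f):m\in\mathbb Z^{r+1}\}.$$

Suppose that $\alpha$ exists. By Cramer's rule, $\alpha_j=\Delta_j/\Delta$ for integer minors of magnitude at most $H$. The vector $m=(\Delta_1,\dots,\Delta_r,-\Delta)$ satisfies $\sum_jm_jf(x^j)=0$, so $2^P|m^T\tilde f|\le\|m\|_1\le(n+1)H$. Its lattice vector has length at most $2(n+1)H$, and LLL returns a vector of length at most $T$.

Conversely, suppose that LLL returns a vector of length at most $T$, with coefficients $m\ne0$. Put $k=\sum_jm_j\phi(x^j)$. Then $\|k\|_\infty\le(n+1)TF\le A$, and
$$|\theta^Tk|\le|m^T\tilde f|+2^{-P}\|m\|_1\le2^{-P}(n+2)T<\gamma.$$
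Separation forces $k=0$. Linear independence gives $m_{r+1}\ne0$, so $\alpha_j=-m_j/m_{r+1}$. ∎

The learner uses Lemma 6 to maintain a list of *anchors* $x^1,\dots,x^r$, initially empty. After seeing the label of $x_t$, it appends $x_t$ to the list if $\phi(x_t)$ lies outside the span of the anchors' features. This happens at most $n$ times. It then forms the *vector-valued label* $y_t\in\mathbb Q^n$ defined by
$$\phi(x_t)=\sum_{j\le r}y_{t,j}\,\phi(x^j),\qquad y_{t,j}=0\quad\text{for } j>r.\tag{4}$$
Every linear function of $\phi(x_t)$, and in particular every neuron, is a linear function of $y_t$.

## 4. Prediction from Vector-Valued Labels

The vector $y_t$ is available only after the prediction has been made, and the linear functions that decode the neurons are unknown. This section handles both difficulties for general feed-forward networks. Each neuron $i$ has a level $\ell(i)\in\{1,\dots,L\}$ and computes
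$$h_i(x)=\sigma\Big(w_i^T\bar x+\sum_{j:\,\ell(j)<\ell(i)}u_{ij}h_j(x)\Big).\tag{5}$$
The network is *$U$-bounded* if $\|w_i\|_1+\sum_j|u_{ij}|\le U$ for every $i$.

**Theorem 7.** *Fix integers $d,D,L\ge1$ and $R\ge2$, and let $\varepsilon\in(0,1)$. There is a deterministic online algorithm that receives $x_t\in\mathbb Z^d$, outputs $\hat y_t\in\mathbb Q^D$ with $\|\hat y_t\|\le R$, and then receives $y_t\in\mathbb Q^D$. On every sequence with $\|(\bar x_t,y_t)\|\le R$, it has the following properties.*

1. *Its state changes in at most $O\big((d+D)^2+D^2L^3\log^2(DLR/\varepsilon)\big)$ rounds.*
2. *Suppose that its state does not change in round $t$. Take any $R$-bounded network (5) and vectors $c_i$ with $\|c_i\|\le R$ such that $c_i^Ty_{t'}=h_i(x_{t'})$ for all $i$ and all $t'\le t$. Then $|c_i^T\hat y_t-h_i(x_t)|\le\varepsilon$ for every $i$.*
3. *Its time per round is polynomial in $d$, $D$, $L$, $\log(R/\varepsilon)$ and the maximum bit length of the examples.*

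The proof is in Appendix B. To see the idea, let $L=1$. A neuron $h=\sigma(s)$ satisfies $h(h-s)=0$, which is a quadratic equation in $(\bar x,y)$. We cannot tell which of the quadratic equations satisfied by the data come from neurons, so we impose all of them on the second moments of a random prediction.

By Jensen's inequality, the mean of this prediction places every neuron between $0$ and $s$, and hence at or below its true value. The residual $r=y-\hat y$ therefore satisfies $c_i^Tr\ge0$ for every unknown decoder $c_i$. It remains to learn a direction in which to push the prediction so that all of these inequalities become tight.

### 4.1 Learning from One-Sided Residuals

Fix $\tau\in(0,1]$ and a positive multiple $J$ of $6$ such that
$$J^2>120\,D\ln(8JR^2/\tau).\tag{6}$$
A *tracker* with tolerance $\tau$ stores a matrix $S$ and a vector $b$, initially $S=I_D/(4R^2)$ and $b=0$. They define a direction $\mu=S^{-1}b$ and a norm $\|r\|_*=(r^TS^{-1}r)^{1/2}$. A vector $r$ is *admissible* if
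$$\|r\|\le2R,\qquad\mu^Tr\le\tau,\qquad\|r\|_*>J\tau.$$
On receiving an admissible $r$, the tracker finds the integer power of two $\lambda$ with $1/(2J)<\lambda\|r\|_*\le1/J$ and sets
$$S\leftarrow S+\lambda^2rr^T,\qquad b\leftarrow b+\lambda r.$$
This is a rescaled form of the second-order perceptron update (Cesa-Bianchi et al., 2005).

**Lemma 8.** *A tracker can receive fewer than $J^4/12$ admissible vectors, and $\|\mu\|\le RJ$ at all times. Moreover, suppose that $\|c\|\le R$ and that $c^Tr\ge-\tau$ for every $r$ received so far. Then $|c^Tr'|\le2J\|r'\|_*$ for every $r'\in\mathbb R^D$.*

The proof is in Appendix A. The last assertion lets the learner certify that a residual is small along every decoder without knowing any decoder.

### 4.2 The Algorithm

Set
$$\tau_\ell=\varepsilon\,(7RJ^2)^{\ell-L-1}\quad(0\le\ell\le L),\qquad\zeta=\frac{\tau_0^2}{16R^3}.$$
Choose $J$ so that (6) holds for $\tau=\tau_1$, and hence for $\tau_2,\dots,\tau_L$. The right side of (6) is then $O(DL\log(RJ/\varepsilon))$, so we can take $J^2=O(DL\log(DLR/\varepsilon))$.

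The state has two components.

- A subspace $\mathcal L$ of symmetric matrices of order $d+1+D$, initially $\{0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$.
- For each $\ell=1,\dots,L$, a tracker with tolerance $\tau_\ell$, direction $\mu_\ell$ and norm $\|\cdot\|_{(\ell)}$.

**Prediction.** Given $x$, define
$$\mathcal K=\{(g,Y):Y\succeq gg^T,\ \operatorname{tr}Y\le R^2\},\qquad Z(g,Y)=\begin{pmatrix}\bar x\bar x^T&\bar xg^T\\ g\bar x^T&Y\end{pmatrix}.$$
For $\ell=1,\dots,L$ in turn, compute $(g_\ell,Y_\ell)\in\mathcal K$ that minimizes, to additive error $\tau_\ell$, the convex function
$$G_\ell(g,Y)=-\mu_\ell^Tg+(2R^2J+1)\max\{0,\Psi_\ell(g,Y)-1\},\tag{7}$$
where
$$\Psi_\ell(g,Y)=\max\left\{\frac{\|\Pi Z(g,Y)\|_F^2}{\zeta^2},\ \max_{1\le k<\ell}\frac{\langle S_k^{-1},\,Y-gg_k^T-g_kg^T+g_kg_k^T\rangle}{J^2\tau_k^2}\right\}.$$
The inner maximum is omitted when $\ell=1$. Output $\hat y=g_L$.

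**Update.** Given $y$, put $z=(\bar x,y)$. If $zz^T\notin\mathcal L$, enlarge $\mathcal L$ by this matrix. Otherwise, find the least $\ell$ with $\|y-g_\ell\|_{(\ell)}>J\tau_\ell$ and give $y-g_\ell$ to tracker $\ell$. If there is no such $\ell$, leave the state unchanged.

## 5. Learning Shallow and Deep Networks

The two parts combine into a deterministic statement, from which all of our smoothed results follow.

**Theorem 9.** *Let $f=\sum_iv_ih_i$, where the $h_i$ form a $U$-bounded network with $L$ levels, $U\ge1$ is an integer, and $\|v\|_1\le U$. Suppose that $f=\theta^T\phi$ on $\mathcal X$, where $\phi$ takes values in $\mathbb Z^n\cap[-F,F]^n$ and $\theta$ is $\gamma$-separated. Suppose also that every $h_i$ is a linear function of $\phi$ on $\mathcal X$. With $H$ and $A$ as in (3), set*
$$R=(d+1)B+nH+nBU^L,\qquad P=\big\lceil\log_2\max\{2A/\gamma,\ 2nR/\varepsilon\}\big\rceil.$$
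*Then $f$ can be learned to accuracy $\varepsilon$ from $P$-bit labels, in time $\mathrm{poly}(d,n,L,P)$ per round, with $O\big((d+n)^2+n^2L^3\log^2(nLR/\varepsilon)\big)$ updates.*

**Proof.** Run the algorithm of Theorem 7 on the vector-valued labels (4), with $D=n$ and accuracy $\varepsilon/(2U)$. By Lemma 6, these labels have polynomial bit length and $\|(\bar x_t,y_t)\|\le R$. Let $\tilde f_1,\dots,\tilde f_r$ be the scalar labels of the current anchors, and predict
$$\sum_{j\le r}\hat y_{t,j}\,\tilde f_j.$$
The anchors change at most $n$ times, so the bounds on updates and time follow from Theorem 7.

Consider a round $t$ in which nothing changes. Define
$$c_i=\big(h_i(x^1),\dots,h_i(x^r),0,\dots,0\big)\in\mathbb R^n.$$
Induction on the level gives $|h_i|\le BU^L$ on $\mathcal X$, so $\|c_i\|\le R$. Anchors are only appended and $h_i$ is linear in $\phi$, so (4) gives $c_i^Ty_{t'}=h_i(x_{t'})$ for all $t'\le t$. By Theorem 7,
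$$\Big|\sum_{j\le r}\hat y_{t,j}f(x^j)-f(x_t)\Big|=\Big|\sum_iv_i\big(c_i^T\hat y_t-h_i(x_t)\big)\Big|\le\frac\varepsilon2.$$
Replacing $f(x^j)$ by $\tilde f_j$ adds an error of at most $2^{-P}\|\hat y_t\|_1\le2^{-P}nR\le\varepsilon/2$. ∎

**Proof of Theorem 3.** Use the representation (2), and treat $v_0$ as the weight of the constant neuron $\sigma(1)$. The entries of $\theta$ are distinct multilinear monomials of degree at most two. By Lemma 5 with $F=B$, with probability at least $1-\delta$ the vector $\theta$ is $\gamma$-separated for a known $\gamma$ with
$$\log(1/\gamma)=O\big(n^2\log(nB)+\log(1/(\delta\rho))\big).$$
If all parameters lie in $[-B,B]$, then Theorem 9 applies with $L=1$ and $U=(K+d+1)B$. Since $\log R=O(n\log(nB))$, it gives the stated bounds. ∎

### 5.1 Deep Networks with Skip Connections

A residual network with $L$ blocks of width $K$ is defined by $x^{(0)}=x$ and
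$$x^{(\ell)}=x^{(\ell-1)}+\sum_{k=1}^Kp_{\ell k}\,\sigma\big(w_{\ell k}^T\bar x^{(\ell-1)}\big),\qquad f(x)=a^T\bar x^{(L)},\tag{8}$$
where $p_{\ell k}\in\mathbb R^d$ and $w_{\ell k},a\in\mathbb R^{d+1}$. The width may exceed $d$.

**Theorem 10.** *The conclusion of Theorem 3 holds for $\rho$-smoothed networks of the form (8), with $P$, $M$ and the time per round polynomial in $d$, $(K+1)^L$, $\log B$ and $\log(1/(\varepsilon\delta\rho))$.*

The proof is in Appendix C. The bound is polynomial for every constant depth. If the hidden weights are integers, the depth can be arbitrary and only the output weights need to be perturbed.

**Theorem 11.** *Let $f=\sum_{i=1}^Nv_ih_i$, where $h_1,\dots,h_N$ are all the neurons of a $U$-bounded network (5) with integer weights. Let the $v_i$ be independent with densities at most $1/\rho$. With probability at least $1-\delta$, if $\|v\|_1\le U$, then $f$ can be learned to accuracy $\varepsilon$ with $P$, $M$ and the time per round polynomial in $d$, $N$, $\log(BU)$ and $\log(1/(\varepsilon\delta\rho))$.*

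**Proof.** We may take $L=N$. Apply Lemma 5 and Theorem 9 with $\phi=(h_1,\dots,h_N)$, $\theta=v$ and $F=BU^N$. ∎

**Remark 12.** On $\{0,1\}^d$, the indicator of a conjunction equals $\sigma(1-\text{number of violated literals})$, which is a neuron with integer weights. Theorem 11 therefore also covers sums of regression trees with smoothed leaf values.

## 6. The Roles of Precision and Skip Connections

In this section, an algorithm *PAC learns* a random network *from $\eta$-accurate labels* if it runs in time $\mathrm{poly}(d,K,1/\beta)$ and the following holds with probability at least $0.9$ over the parameters. For every distribution on $\{-1,0,1\}^d$ and every labeling within $\eta$ of $f$, the algorithm returns, with probability at least $0.9$, an efficiently computable $\hat f$ with $\Pr(|\hat f-f|>1/4)\le\beta$.

**Theorem 13.** *Consider networks (1) with $K\le d$ and independent parameters. Let the non-bias hidden weights be standard Gaussian, the hidden biases and $v_0$ be uniform on $[0,1]$, and $v_1,\dots,v_K$ be uniform on $[1,2]$. Suppose that these networks can be PAC learned from $2^{-d^{1-\nu}}$-accurate labels for some constant $\nu\in(0,1)$. Then polynomial-size decision trees can be PAC learned in polynomial time under every distribution.*

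The proof is in Appendix D. The conclusion would include juntas on logarithmically many variables, which are conjectured to be hard to learn (Blum et al., 1993). The reduction chooses the input distribution using the weights, as Theorem 3 permits. It does not address distributions that are fixed before the perturbation.

The next statement shows why Theorem 10 concerns residual networks. It uses the output-clipping idea of Daniely et al. (2023), and we include the short proof for completeness.

**Proposition 14.** *If $1/(d+1)$-smoothed networks with two hidden layers, a linear output and no skip connections can be PAC learned from labels of any polynomial precision, then DNF formulas can be PAC learned in polynomial time.*

**Proof.** For each term of the formula, take a first-layer neuron with preactivation $2-4\cdot(\text{number of violated literals})$. Perturb each of its parameters uniformly within $\pm1/(d+1)$. On $\{0,1\}^d$, this neuron is at least $1$ if the term holds and is $0$ otherwise.

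Take one second-layer neuron with bias $b$ uniform on $[1,2]$ and incoming weights uniform on $[-3,-2]$. Give it an output weight $v$ uniform on $[1,2]$, and let the output bias $v_0$ be uniform on $[0,1]$. The output is $v_0$ if the formula holds and $v_0+vb$ otherwise. A reduction can sample $v_0,v,b$ to the required precision and produce these labels from Boolean labels. The two values differ by at least $1$, so thresholding $\hat f$ predicts the formula. ∎

Learning DNF formulas is hard if local pseudorandom generators with polynomial stretch exist (Daniely and Vardi, 2021).

## 7. Related Work

### 7.1 Learning Shallow Networks

Most polynomial-time results assume Gaussian inputs. Awasthi et al. (2021) treat nondegenerate and smoothed weights in that setting. For arbitrary weights, Diakonikolas and Kane (2024) obtain time $(dK/\varepsilon)^{O(K)}$. For positive output weights, Zheng (2026) and Diakonikolas et al. (2026) obtain fully polynomial time.

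Ge et al. (2019) allow symmetric input distributions but need as many outputs as neurons. For worst-case inputs, Bakshi et al. (2019) fit $N$ examples in time $N^{O(K)}$ when the label matrix has rank $K$. Distribution-free kernel methods (Goel et al., 2017) take time exponential in the inverse accuracy.

To our knowledge, Theorem 3 is the first distribution-free polynomial-time guarantee for smoothed single-output networks of unrestricted width. It does not subsume the results above, several of which tolerate noise or recover the parameters.

### 7.2 Lattice Methods

Nguyen and Stern (1999) use lattice reduction to recover the span of hidden binary vectors from one generic combination of them. Coron and Gini (2020) then recover random hidden vectors from their span by solving quadratic equations. Our activation patterns are adversarial, so we replace recovery by prediction.

In learning, lattice reduction has been used for noiseless regression with discrete coefficients (Gamarnik et al., 2021) and for a single periodic neuron with Gaussian inputs (Song et al., 2021). Those analyses use the randomness of the inputs, whereas ours uses the randomness of the weights. The second-moment comparison of planted and null models in Appendix D is of the kind used for the symmetric perceptron (Aubin et al., 2019; Abbe et al., 2021).

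### 7.3 Learning from Intermediate Values

When every activation is observed individually, a ReLU network can be learned by linear programming (Magen et al., 2026). Daniely (2026) learns hierarchies of observed labels. Boix-Adserà (2024) extracts decision trees whose intermediate values are linear functions of a representation.

Theorem 7 draws on several earlier ideas. Ge et al. (2019) linearize quadratic conditions that single out neurons among mixtures of outputs. Raghunathan et al. (2018) use the identity $h(h-s)=0$ in semidefinite relaxations of a known network. Juba (2019) combines polynomial constraints learned from examples with semidefinite reasoning. Finding an objective from observed maximizers is the problem of contextual recommendation, for which Gollapudi et al. (2021) give cutting-plane algorithms.

## 8. Conclusion

Randomly perturbing the weights makes shallow ReLU networks, and residual networks of constant depth, learnable in polynomial time under every distribution on finite-precision inputs. The algorithm depends on very precise labels, and Theorem 13 shows that this cannot be avoided in our model unless decision trees are efficiently learnable.

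Three questions remain open. Does inverse-polynomial precision suffice when the distribution is fixed before the perturbation? Can the hypothesis be a shallow network? Can fully smoothed residual networks be learned in time polynomial in their depth?

## Appendix A. Proof of Lemma 8

Let $S_t,b_t$ be the state after $t$ updates, where $t\le J^4/12$. Note that $J^4/12$ is an integer. In each update, admissibility gives $\lambda\tau\le1/J^2$. Since $S_{t+1}\succeq S_t$,
$$b_{t+1}^TS_{t+1}^{-1}b_{t+1}\le b_t^TS_t^{-1}b_t+2\lambda\mu^Tr+\lambda^2\|r\|_*^2\le b_t^TS_t^{-1}b_t+\frac3{J^2}.$$
Hence $b_t^TS_t^{-1}b_t\le3t/J^2\le J^2/4$. Together with $S_t^{-1}\preceq4R^2I$, this gives $\|\mu\|\le RJ$.

Let $\|c\|\le R$, and suppose that $c^Tr\ge-\tau$ for each of the first $t$ vectors received. We show by induction that
$$c^TS_tc\le4J^2.\tag{9}$$
This holds for $t=0$. If it holds before an update, then $u=\lambda c^Tr$ lies in $[-1/J^2,\,2]$, where the upper bound follows from Cauchy–Schwarz. The update therefore increases $c^TSc-2b^Tc$ by $u^2-2u\le3/J^2$.

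Put $X=(c^TS_tc)^{1/2}$. Summing these increments and using $b_t^Tc\le JX/2$ gives
$$X^2-JX\le1+J^2/4.$$
Thus $X\le2J$, which proves (9). By Cauchy–Schwarz, $|c^Tr'|\le2J\|r'\|_*$ for all $r'$.

Every $c$ with $\|c\|=\tau/(2R)$ satisfies the hypothesis of (9), so $S_t\preceq(4JR/\tau)^2I$. On the other hand, each update multiplies $\det S$ by
$$1+\lambda^2\|r\|_*^2\ge1+\frac1{4J^2}\ge e^{1/(5J^2)}.$$
Therefore
$$e^{t/(5J^2)}\le\frac{\det S_t}{\det S_0}\le\Big(\frac{8JR^2}\tau\Big)^{2D}.$$
By (6), $t\le10DJ^2\ln(8JR^2/\tau)<J^4/12$. The number of updates thus never reaches $J^4/12$, and the bounds above hold at all times. ∎

## Appendix B. Proof of Theorem 7

Say that a round *reaches level $\ell$* if $zz^T\in\mathcal L$ and $\|y-g_k\|_{(k)}\le J\tau_k$ for all $1\le k<\ell$. Tracker $\ell$ is updated only in rounds that reach level $\ell$. Note that $\|g\|\le R$ for every $(g,Y)\in\mathcal K$.

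**Step (i): Counting updates.** Suppose that all earlier updates were admissible and that the current round reaches level $\ell$. Then $(y,yy^T)\in\mathcal K$ and $\Psi_\ell(y,yy^T)\le1$. Comparing the values of (7) at this point and at $(g_\ell,Y_\ell)$ gives
$$\mu_\ell^T(y-g_\ell)+(2R^2J+1)\max\{0,\Psi_\ell(g_\ell,Y_\ell)-1\}\le\tau_\ell.$$
Since $\|y-g_\ell\|\le2R$, $\|\mu_\ell\|\le RJ$ and $\tau_\ell\le1$, we obtain
$$\mu_\ell^T(y-g_\ell)\le\tau_\ell,\qquad\Psi_\ell(g_\ell,Y_\ell)\le2.\tag{10}$$
By induction, every vector given to a tracker is admissible. By Lemma 8, the state changes at most $(d+1+D)^2+LJ^4/12$ times. This proves the first property.

**Step (ii): Residuals are one-sided.** Fix $t$, a network and decoders $c_i$ as in the second property. Define linear forms in $z=(\bar x,y)$ by
$$s_i(z)=w_i^T\bar x+\sum_ju_{ij}c_j^Ty,\qquad a_i(z)=2c_i^Ty-s_i(z).$$
On the examples of rounds $1,\dots,t$ we have $c_i^Ty=\sigma(s_i(z))$, and hence $a_i(z)=|s_i(z)|$. Let $Q_i$ be the symmetric matrix of the quadratic form
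$$(c_i^Ty)\big(c_i^Ty-s_i(z)\big)=\tfrac14\big(a_i(z)^2-s_i(z)^2\big).$$
Then $Q_i\perp\mathcal L$ throughout these rounds. The coefficient vector of $s_i$ has norm at most $R^2$, so $\|Q_i\|_F\le R(R+R^2)\le2R^3$.

We prove the following invariant by induction over rounds $1,\dots,t$:
$$c_i^Tr\ge-\tau_{\ell(i)}\quad\text{for every $i$ and every $r$ received by tracker $\ell(i)$.}\tag{11}$$
Assume that (11) holds at the start of a round that reaches level $\ell$. Let $\tilde y$ be a Gaussian vector with mean $g_\ell$ and covariance $Y_\ell-g_\ell g_\ell^T$, and put $\tilde z=(\bar x,\tilde y)$. By (10),
$$\|\Pi\,\mathbb E\tilde z\tilde z^T\|_F\le2\zeta,\qquad\big(\mathbb E\|\tilde y-g_k\|_{(k)}^2\big)^{1/2}\le2J\tau_k\quad(1\le k<\ell).$$
For a neuron $j$ at level $k<\ell$, Lemma 8 and the triangle inequality give
$$\|c_j^T(\tilde y-y)\|_{L^2}\le2J(2J\tau_k+J\tau_k)\le6J^2\tau_{\ell-1}.\tag{12}$$

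Now let $i$ be at level $\ell$. The vectors $\tilde z$ and $z$ have the same input part, so (12) gives
$$\|s_i(\tilde z)-s_i(z)\|_{L^2}\le\Delta:=6RJ^2\tau_{\ell-1}.$$
This also holds for $\ell=1$, where the left side is zero. Since $Q_i\perp\mathcal L$,
$$\big|\mathbb Ea_i(\tilde z)^2-\mathbb Es_i(\tilde z)^2\big|=4\big|\langle Q_i,\Pi\,\mathbb E\tilde z\tilde z^T\rangle\big|\le16R^3\zeta=\tau_0^2.$$
It follows that
$$\mathbb Ea_i(\tilde z)\le\|a_i(\tilde z)\|_{L^2}\le\|s_i(\tilde z)\|_{L^2}+\tau_0\le|s_i(z)|+\Delta+\tau_0.$$
Adding $\mathbb Es_i(\tilde z)\le s_i(z)+\Delta$ and dividing by two yields
$$c_i^Tg_\ell\le c_i^Ty+\Delta+\tau_0/2\le c_i^Ty+7RJ^2\tau_{\ell-1}=c_i^Ty+\tau_\ell.$$
Thus (11) is preserved if tracker $\ell$ receives $y-g_\ell$.

**Step (iii): Accuracy.** If the state does not change in round $t$, then the round reaches level $L$ and $\|y-g_L\|_{(L)}\le J\tau_L$. For a neuron at level $L$, Lemma 8 and (11) give
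$$|c_i^T(g_L-y)|\le2J^2\tau_L\le\varepsilon.$$
For a neuron at a lower level, (12) with $\ell=L$ gives $|c_i^T(g_L-y)|\le6J^2\tau_{L-1}\le\varepsilon$. This proves the second property.

**Step (iv): Running time.** We use the following consequence of the ellipsoid method (Grötschel et al., 1988, Chapter 4). Suppose that a convex body has a polynomial-time membership test and known inner and outer balls. Then a polynomial-time computable convex function with a known Lipschitz bound near the body can be minimized over the body to additive error $\tau$. The time is polynomial in the dimension, the encoding lengths of these data, and $\log(1/\tau)$.

The body $\mathcal K$ contains the ball of radius $1/(4D)$ about $(0,R^2I/(2D))$ and lies in the ball of radius $2R^2$ about the origin. We have $\|\Pi\|\le1$, $\|S_k^{-1}\|\le4R^2$ and $\|\mu_\ell\|\le RJ$. Hence $G_\ell$ has a Lipschitz bound near $\mathcal K$ that is independent of the history and has polynomial bit length.

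We may therefore minimize to error $\tau_\ell/2$, move slightly toward the center of the inner ball, and round to a fixed dyadic grid of polynomial precision. The result lies in $\mathcal K$ and has error at most $\tau_\ell$.

Each scale $\lambda$ lies between $1/(8JR^2)$ and $1/(J^2\tau_1)$, and there are polynomially many updates. The trackers and a basis of $\mathcal L$ thus have polynomial bit length, and all remaining operations are exact rational linear algebra. This proves the third property. ∎

## Appendix C. Proof of Theorem 10

Index the neurons by $i=(\ell,k)$, with $\ell(i)=\ell$. Let $w_i'$ and $a'$ denote $w_i$ and $a$ without their bias coordinates. Unrolling (8) gives a network of the form (5) with
$$u_{ij}=w_i'^Tp_j,\qquad f(x)=a^T\bar x+\sum_i(a'^Tp_i)\,h_i(x).$$
Suppose that all parameters lie in $[-B,B]$, and put $C=(d+1)B^2$. On $\mathcal X$ we have $a^T\bar x=\sigma(a^T\bar x+C)-C\sigma(1)$. After adding these two neurons at level one, $f$ has the form required by Theorem 9 with $U=(KL+2)(d+1)B^2$.

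A *chain* is a possibly empty sequence $\pi=(i_1,\dots,i_m)$ of the original neurons with strictly increasing levels. There are $(K+1)^L$ chains. Let $\chi_\pi(x)$ indicate that all neurons of $\pi$ have positive preactivation, with $\chi_\emptyset=1$. Define
$$\phi(x)=\big(\chi_\pi(x)\,\bar x\big)_\pi,$$
so that $n=(d+1)(K+1)^L$ and $F=B$. For a nonempty chain put $u_\pi=\prod_{j=2}^mu_{i_ji_{j-1}}$. Induction on the level gives
$$h_i(x)=\sum_{\pi\text{ ending at }i}u_\pi\,w_{i_1}^T\big(\chi_\pi(x)\bar x\big).$$
Thus every original neuron is linear in $\phi$, and so are the two added neurons. Moreover, $f=\theta^T\phi$ with blocks
$$\theta_\emptyset=a,\qquad\theta_\pi=(a'^Tp_{i_m})\,u_\pi\,w_{i_1}.$$

Each coordinate of $\theta_\pi$ is a nonzero integer polynomial. Each of its monomials consists of exactly one entry from each of the vectors $a,p_{i_1},w_{i_1},\dots,p_{i_m},w_{i_m}$. It is therefore multilinear of degree at most $2L+1$.

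A monomial determines the chain $\pi$. Its entry from $w_{i_1}$, or from $a$ for the empty chain, determines the coordinate. Distinct entries of $\theta$ thus have disjoint sets of monomials and are linearly independent. Lemma 5 with $\kappa=2L+1$ and Theorem 9 complete the proof. ∎

## Appendix D. Proof of Theorem 13

Let $f^*:\{0,1\}^p\to\{0,1\}$ be a decision tree with at most $p$ leaves. Any polynomial-size tree has this form after adding unused variables. By Remark 12,
$$f^*(\xi)=\sum_{k=1}^K\sigma(t_k^T\bar\xi),\qquad K=p,\quad\|t_k\|_\infty\le p,$$
where unused neurons have $t_k=0$. Index the coordinates of $\bar\xi$ and $t_k$ by $j=0,\dots,p$. Set
$$q=p^{\lceil6/\nu\rceil},\qquad d=(p+1)q,\qquad\eta=2^{-d^{1-\nu}},\qquad\eta'=\frac{\eta}{4K(p+1)}.$$

**Step (i): The reduction.** Draw $m_0,\dots,m_p$ independently and uniformly from $\{\pm1\}^q$. Draw enough bits of $v_0$ to obtain an approximation $\tilde v_0$ within $\eta/2$. Convert each example $(\xi,f^*(\xi))$ into the input
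$$x(\xi)=(\bar\xi_0m_0,\dots,\bar\xi_pm_p)\in\{-1,0,1\}^d$$
with label $\tilde v_0+f^*(\xi)$. Run the assumed learner, and predict by rounding $\hat f(x(\xi))-\tilde v_0$.

**Step (ii): A network that explains the labels.** This network is used only in the analysis. Draw the output weights $v_k$ and hidden biases $b_k$ as in the theorem. Let $\mathcal B_j\subset\mathbb R^K$ be the cube of half-width $\eta'$ whose center has $k$th coordinate
$$t_{kj}/v_k-b_k\mathbf 1\{j=0\}.$$
Split the hidden weight matrix into blocks $W_0,\dots,W_p\in\mathbb R^{K\times q}$. Draw each $W_j$ as a standard Gaussian matrix conditioned on $W_jm_j\in\mathcal B_j$.

The preactivation of neuron $k$ at $x(\xi)$ is then within $(p+1)\eta'$ of $t_k^T\bar\xi/v_k$. Since $\sigma$ is $1$-Lipschitz and positively homogeneous, and $1\le v_k\le2$,
$$|f(x(\xi))-v_0-f^*(\xi)|\le2K(p+1)\eta'=\eta/2.$$
The labels in Step (i) are therefore $\eta$-accurate for $f$.

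**Step (iii): The law of the network.** Fix the $v_k$, the $b_k$ and a block $j$. For a standard Gaussian matrix $W$ and any $m\in\{\pm1\}^q$, the vector $Wm$ has law $N(0,qI_K)$. Thus $\omega=\Pr(Wm\in\mathcal B_j)$ does not depend on $m$. Points of $\mathcal B_j$ have squared norm at most $K(p+2)^2$, so
$$\omega\ge(2\eta')^K(2\pi q)^{-K/2}e^{-K(p+2)^2/(2q)}.\tag{13}$$
The marginal law of $W_j$ has density
$$\Lambda(W)=\omega^{-1}\,\mathbb E_m\mathbf 1\{Wm\in\mathcal B_j\}$$
with respect to the standard Gaussian law.

To bound $\mathbb E\Lambda^2$, take independent uniform $m,m'\in\{\pm1\}^q$ and put $r=m^Tm'/q$. If $|r|<1$, the density of $(Wm,Wm')$ is at most $(2\pi q)^{-K}(1-r^2)^{-K/2}$. The event $|r|=1$ has probability $2^{1-q}$. By (13),
$$\mathbb E\Lambda^2\le e^{K(p+2)^2/q}\,\mathbb E\big[(1-r^2)^{-K/2};\ |r|<1\big]+2^{1-q}/\omega.$$

For $|r|\le1/2$ we have $(1-r^2)^{-K/2}\le e^{Kr^2}$. Since $r$ is sub-Gaussian with variance proxy $1/q$, we have $\mathbb Ee^{Kr^2}\le(1-2K/q)^{-1/2}$. The event $1/2<|r|<1$ has probability at most $2e^{-q/8}$, and on it $1-r^2\ge2/q$. Consequently,
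$$\mathbb E\Lambda^2\le e^{K(p+2)^2/q}\Big[(1-2K/q)^{-1/2}+2q^{K/2}e^{-q/8}\Big]+2^{1-q}/\omega.$$
By (13), $\log(1/\omega)=O(p^2q^{1-\nu}+p\log q)=o(q)$. Hence $\mathbb E\Lambda^2=1+O(p^3/q)$.

Each block is therefore within total variation distance $O(\sqrt{p^3/q})$ of a standard Gaussian matrix. The blocks are independent given the $v_k$ and $b_k$. Since $q\ge p^6$, the law of all the parameters is within $O(p^{5/2}/\sqrt q)=o(1)$ of the law in the theorem.

**Step (iv): Success of the reduction.** With probability at least $0.9-o(1)$, the network of Step (ii) is one on which the learner succeeds for every distribution and every $\eta$-accurate labeling. In particular, it succeeds on the examples of Step (i). Since $1/4+\eta<1/2$ for large $p$, the rounded prediction has error at most $\beta$ with probability at least $0.81-o(1)$. Repetition and validation raise this probability to any desired level. Finally, $d=\mathrm{poly}(p)$, so the reduction runs in polynomial time. ∎

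## References

- E. Abbe, S. Li, and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS, 2021.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- B. Aubin, W. Perkins, and L. Zdeborová. Storage capacity in symmetric binary perceptrons. *Journal of Physics A*, 2019.
- P. Awasthi, A. Tang, and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.
- A. Bakshi, R. Jayaram, and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.
- A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
- E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
- N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.
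- J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO, 2020.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. NeurIPS, 2023.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- I. Diakonikolas and D. M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT, 2024.
- D. Gamarnik, E. C. Kızıldağ, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Transactions on Information Theory*, 2021.
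- R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.
- S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.
- S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- B. Juba. Polynomial-time probabilistic reasoning with partial observations via implicit learning in probability logics. AAAI, 2019.
- S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
- A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.
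- A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 1982.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- R. Magen, N. Joshi, and G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
- P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO, 1999.
- A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.
- M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
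- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
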